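\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Redundant derivatives in prediction from observations on a grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study best linear unbiased prediction of a stationary random field which is
observed, together with some of its partial derivatives, on an equidistant grid.
Dette, Pepelyshev and Zhigljavsky noticed numerically that, for the product
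Mat\'ern $3/2$ kernel, the derivatives at interior grid points can be discarded
without changing the mean squared error anywhere outside the observation region.
In every dimension, we find all fields with a spectral density for which this
happens on arbitrarily fine grids. If the mean is an unknown constant and the
gradient is observed, the kernel must be a product of continuous autoregressive
kernels of order two, and the observed derivatives must be exactly those of order
at most one in each variable. We also treat a known mean, linear trends, isotropic
kernels on a single grid and, for the Mat\'ern $3/2$ kernel, non-equidistant grids.
\end{abstract}

\section{Introduction}

Derivatives of a response are often available together with its values, in
particular in computer experiments, and they can be added to the data used for
kriging \citep{MMY,NS}. The underlying model is
\begin{equation}\label{model}
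 y(t)=f^\top(t)\theta+\ve(t),\qquad t\in\R^d,
\end{equation}
with known regression functions $f$, unknown parameters $\theta$ and a centred
error field $\ve$. Let $Y$ collect the observed values and derivatives, and write
$\E Y=F\theta$, $\Sigma=\mathrm{Var}(Y)$ and $k_{t_0}=\mathrm{Cov}(Y,y(t_0))$.
The best linear unbiased predictor (BLUP) of $y(t_0)$ is
\begin{equation}\label{blup}
 \hat y(t_0)=k_{t_0}^\top\Sigma^{-1}Y+
 \big(f(t_0)-F^\top\Sigma^{-1}k_{t_0}\big)^\top\hat\theta ,
\end{equation}
where $\hat\theta=(F^\top\Sigma^{-1}F)^{-1}F^\top\Sigma^{-1}Y$ is the best linear
unbiased estimator (BLUE).

\citet{DPZ} extended \eqref{blup} to continuous observations, and their
comparisons with discrete designs revealed an exact coincidence. Take $f=1$ and
the product Mat\'ern $3/2$ kernel, and observe $y$, $\partial_1y$, $\partial_2y$
and $\partial_1\partial_2y$ on an equidistant $N\times N$ grid in $[0,1]^2$.
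Deleting all derivatives at interior points, which is almost three quarters of the
data for large $N$, leaves the mean squared error (MSE) unchanged at every point
outside the square. The same happens on an interval; see their Examples 3.1 and
3.2. They relate this to the absence of interior derivatives in the continuous BLUP.

In this paper we ask which other fields have this property. We allow any
dimension, any stationary error field with a spectral density and any downward
closed set of partial derivatives. It turns out that the example above is almost
the only one. For $f=1$ and observations which include the gradient, the
coincidence holds on arbitrarily fine grids if and only if the kernel is a product
of continuous autoregressive kernels of order two and the observed derivatives are
$\partial^\alpha y$, $\alpha\in\{0,1\}^d$. Neither separability nor any Markov
property is assumed; both are consequences.

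The closest earlier results concern Markov properties and screening. On the line,
a continuous autoregressive process forms a Markov process together with its
derivatives \citep{Doob}. Exact screening for product kernels is well known in
geostatistics \citep{CD}. These two facts, and the cancellation of interior slopes
familiar from the corrected trapezoidal rule, give the sufficiency parts of our
two main theorems. Our main contribution is necessity. It does not follow from the
theory of Markov fields \citep{Pitt,Roz}, where one conditions on the field near
a whole boundary. That theory admits, for instance, the isotropic Mat\'ern fields
with integer $\nu+d/2$, and all of them fail our property if $d\ge2$.
\citet{OH} characterized separability by a conditional independence at three
corners of a rectangle, and \citet{Stein02,Stein11} studied screening in an
asymptotic sense. Our proofs lead to compactly supported combinations of
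translates of the kernel and its derivatives. Functions of this kind were
constructed, under the name of kernel packets, by \citet{CDT} and \citet{DTZ},
who start from state space kernels and their products. We argue in the opposite
direction, from such functions to the kernel.

Section~\ref{sec2} deals with a known mean and with isotropic kernels.
Section~\ref{sec3} deals with an unknown mean and returns to the Mat\'ern $3/2$
kernel. All proofs are collected in Section~\ref{sec4}.

\section{Prediction with a known mean}\label{sec2}

\subsection{Reducible grids}

Let $\A\subset\mathbb{N}_0^d$ be the set of multi-indices of the observed
derivatives, and put $q_j=\max\{\alpha_j:\alpha\in\A\}$ and $q=(q_1,\dots,q_d)$.
Inequalities between multi-indices are componentwise, and $e_1,\dots,e_d$ are the
unit vectors. The following assumption is in force throughout.

\medskip
{\bf Assumption A.} {\it

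(1) The set $\A$ is finite, contains a nonzero element and is downward closed:
if $\alpha\in\A$ and $\beta\le\alpha$, then $\beta\in\A$.

(2) The field $\ve$ is real and centred, and $\E[\ve(t)\ve(s)]=K(t-s)$, where
$$K(t)=\int_{\R^d}e^{i\xi\cdot t}\varphi(\xi)\,d\xi,\qquad K(0)>0,$$
and $\int\xi^{2\alpha}\varphi(\xi)\,d\xi<\infty$ for all $\alpha\in\A$.}

\medskip
The last condition only says that the observed derivatives exist in mean square.
The field may be much smoother.

A {\it grid} is a finite set $X=X_1\times\dots\times X_d$, where every
$X_j\subset\R$ has at least three points. Let $\T$ be its convex hull. The points
of $X\cap\partial\T$ are {\it boundary points} and the others are {\it interior
points}. The grid is {\it equidistant} if every $X_j$ is an arithmetic progression,
with step $h_j$ say, and then $\max_jh_j$ is its {\it mesh}. We compare two designs:
\begin{itemize}
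\item the {\it full design} observes $\partial^\alpha y(x)$ for all $\alpha\in\A$
and $x\in X$;
\item the {\it reduced design} is obtained from it by deleting
$\partial^\alpha y(x)$ whenever $\alpha\ne0$ and $x$ is an interior point.
\end{itemize}
We call $X$ {\it reducible} if the BLUPs of $y(t_0)$ from the two designs have the
same MSE for all $t_0\notin\T$. The components of $f$ are always polynomials which
are linearly independent on $X$. The case of a known mean, $y=\ve$, corresponds to
an empty vector $f$.

\subsection{Characterization of the kernels}

A kernel on $\R$ is {\it continuous autoregressive of order $m$}, or CAR($m$), if
its spectral density is $1/P$ for a positive even polynomial $P$ of degree $2m$.
Up to a positive factor, the CAR(1) kernels are $e^{-\lambda|u|}$ and the CAR(2)
kernels are
\begin{equation}\label{car2}
 e^{-\lambda|u|}\Big(\cosh\mu u+\frac{\lambda}{\mu}\sinh\mu|u|\Big),
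\end{equation}
where $\lambda>0$ and $\mu$ is purely imaginary or lies in $[0,\lambda)$. The case
$\mu=0$ is the Mat\'ern $3/2$ kernel $(1+\lambda|u|)e^{-\lambda|u|}$.

\begin{theorem}\label{th:known}
If the mean is known, the following statements are equivalent.
\begin{itemize}
\item[(a)] There are reducible equidistant grids of arbitrarily small mesh.
\item[(b)] For every grid and every $t_0\notin\T$, the BLUP of $y(t_0)$ from the
full design uses only observations at boundary points.
\item[(c)] $\A=\{\alpha:\alpha\le q\}$ and $K(t)=K_1(t_1)\cdots K_d(t_d)$, where
$K_j$ is a CAR$(q_j+1)$ kernel.
\end{itemize}
\end{theorem}

The grids in (a) may fill a fixed cube, or they may consist of $3^d$ points and
shrink to a point. Note that (a) allows the predictor to use all interior values
of $y$. By (b), these values are then redundant as well.

The proof of (a)$\Rightarrow$(c) has three stages. Reducibility produces a
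combination of observations at $3^d$ neighbouring points which is uncorrelated
with the field outside their convex hull. Letting the mesh tend to zero shows that
$\varphi$ is rational, with a denominator which splits into linear factors.
Finally, the symmetry of $\Sigma^{-1}$ rules out all factors involving more than
one coordinate, and a count of zeros determines the degrees.

\subsection{Isotropic kernels}

For isotropic kernels a single grid is enough, and only the trivial examples, with
uncorrelated observations at different grid points, remain.

\begin{theorem}\label{th:iso}
Let $d\ge2$ and let $K(t)$ depend only on $|t|$. If the mean is known, an
equidistant grid is reducible if and only if $K(t)=0$ for $|t|\ge\min_jh_j$.
This condition is necessary for every polynomial trend $f$.
\end{theorem}

In particular, if $d\ge2$, no equidistant grid is reducible for an isotropic
Mat\'ern or Gaussian kernel. The trivial examples also show that finitely many
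grids would not suffice in part (a) of Theorem~\ref{th:known}.

\section{Prediction with an unknown mean}\label{sec3}

\subsection{Location scale model}

Now let $y(t)=\theta+\ve(t)$. The interior observations enter the BLUP through
$\hat\theta$ even for the kernels of Theorem~\ref{th:known}, and most of these
kernels drop out.

\begin{theorem}\label{th:loc}
If $f=1$, the following statements are equivalent.
\begin{itemize}
\item[(a)] There are reducible equidistant grids of arbitrarily small mesh.
\item[(b)] Every equidistant grid is reducible.
\item[(c)] $q\in\{0,1\}^d$, $\A=\{\alpha:\alpha\le q\}$ and
$K(t)=K_1(t_1)\cdots K_d(t_d)$, where $K_j$ is a CAR$(1)$ kernel if $q_j=0$ and a
CAR$(2)$ kernel if $q_j=1$.
\end{itemize}
\end{theorem}

The implication (c)$\Rightarrow$(b) proves the coincidence found by \citet{DPZ}
and extends it to all products of kernels \eqref{car2}. If (c) fails, then on
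every sufficiently fine equidistant grid the interior derivatives strictly improve
prediction somewhere outside $\T$. This is the case, whatever the kernel, if
$d\ge2$ and only values and gradients are observed, or if some $\partial_j^2y$ is
observed.

\begin{remark}
Under (c), the proof shows that on an equidistant grid the BLUE has zero weights
at all interior derivatives. It also shows that for $t_0\in\T$ the first term in
\eqref{blup} uses only the vertices of a grid cell containing $t_0$. Hence these
vertices are the only interior points whose derivatives enter the BLUP. This
explains a second numerical observation in \citet[Example 3.2]{DPZ}. The centre of
the square, listed there as a further exception, plays no special role.
\end{remark}

\subsection{Linear trends and non-equidistant grids}

The coincidence depends on the constant trend and on the equal spacing.

\begin{proposition}\label{pr:lin}
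Suppose that $e_l\in\A$ and that $t_l$ is a linear combination of the components
of $f$. Then, whatever the kernel, no equidistant grid of sufficiently small mesh
is reducible.
\end{proposition}

\begin{proposition}\label{pr:mat}
Let $f=1$ and $\A=\{0,1\}^d$, and let $K$ be a product of Mat\'ern $3/2$ kernels.
Then a grid is reducible if and only if it is equidistant. For $d=1$ and
$K(u)=(1+\lambda|u|)e^{-\lambda|u|}$, the weight of $y'(x)$ in the BLUE at an
interior point $x$ is
\begin{equation}\label{weight}
 \frac{D}{4\lambda}\big[\psi(\lambda g_+)-\psi(\lambda g_-)\big],
 \qquad \psi(z)=\frac{\sinh z-z}{\sinh z+z},
\end{equation}
where $g_-$ and $g_+$ are the gaps to the left and right of $x$, and
$D=\mathrm{Var}(\hat\theta)$.
\end{proposition}

Thus the form of the continuous BLUP does not by itself account for the
coincidence. The weights of the interior derivatives vanish because the
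contributions of two adjacent cells of equal length cancel.

\begin{example}\label{ex}
Take the kernel of \eqref{weight}, $N$ equidistant points in $[0,1]$ with
$h=1/(N-1)$, and $t_0=1+\delta$ with $\delta>0$. The common MSE of the two designs is
$$
 1-e^{-2\lambda\delta}\big[(1+\lambda\delta)^2+\lambda^2\delta^2\big]
 +D\big[1-(1+\lambda\delta)e^{-\lambda\delta}\big]^2,
$$
where, as shown in Section~\ref{sec45},
\begin{equation}\label{D}
 D^{-1}=1+(N-1)\frac{\cosh\lambda h-1}{\sinh\lambda h+\lambda h}.
\end{equation}
For $\lambda=2$, $\delta=1$ and $N=4$, the square root of the MSE is
$0.9985675$, in agreement with \citet[Table 2]{DPZ}.
\end{example}

\section{Proofs}\label{sec4}

\subsection{Auxiliary results}

By a {\it functional} we mean a finite sum
$\Lambda u=\sum_x\sum_{\beta\in\A}c_{x,\beta}\,\partial^\beta u(x)$ with real
coefficients. Its {\it symbol} is
$$
 \hat\Lambda(\xi)=\sum_xp_x(\xi)e^{i\xi\cdot x},\qquad
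 p_x(\xi)=\sum_{\beta\in\A}c_{x,\beta}(i\xi)^\beta,
$$
and its {\it nodes} are the points with $p_x\ne0$. For complex vectors the dot
denotes the bilinear product. A nonzero symbol vanishes only on a null set of
$\R^d$, so $\E(\Lambda\ve)^2=\int|\hat\Lambda|^2\varphi>0$ for $\Lambda\ne0$.
Hence $\E[\Lambda\ve\,\Lambda'\ve]$ is an inner product on functionals. Put
$$
 L_\Lambda(t)=\E[\ve(t)\,\Lambda\ve]
 =\int\hat\Lambda(\xi)\varphi(\xi)e^{-i\xi\cdot t}\,d\xi .
$$
This function tends to zero at infinity, and
$\E[\Lambda\ve\,\Lambda'\ve]=\Lambda'L_\Lambda$. If $L_\Lambda$ has compact
support, then almost everywhere
\begin{equation}\label{M}
 \hat\Lambda(\xi)\varphi(\xi)=M_\Lambda(\xi):=
 (2\pi)^{-d}\int L_\Lambda(t)e^{i\xi\cdot t}\,dt ,
\end{equation}
and $M_\Lambda$ is an entire function of exponential type which tends to zero at
infinity in $\R^d$.

Given a grid $X$, let $E$ and $E_0$ be the spaces of functionals available in the
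full and the reduced design. For $x\in X$ and $\alpha\in\A$, define
$\Lambda_{x,\alpha}\in E$ by
\begin{equation}\label{dual}
 \E[\partial^\beta\ve(x')\,\Lambda_{x,\alpha}\ve]=
 \begin{cases}1,&(x',\beta)=(x,\alpha),\\0,&\text{otherwise},\end{cases}
\end{equation}
for all $x'\in X$ and $\beta\in\A$. The coefficients of $\Lambda_{x,\alpha}$ form
a row of $\Sigma^{-1}$. The orthogonal complement $\cR_X$ of $E_0$ in $E$ is
spanned by the $\Lambda_{x,\alpha}$ with $x$ interior and $\alpha\ne0$.

\begin{lemma}\label{l:crit}
A grid $X$ is reducible if and only if every $\Lambda\in\cR_X$ satisfies
\begin{center}
(i) $L_\Lambda=0$ outside $\T$\qquad and\qquad (ii) $\Lambda f=0$.
\end{center}
In particular, a grid which is reducible for some $f$ is reducible for a known mean.
\end{lemma}

\begin{proof}
Assume (i) and (ii), and let $t\notin\T$. Decompose an unbiased predictor of
$y(t)$ from $E$ as $\Lambda'+\Lambda$ with $\Lambda'\in E_0$ and
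$\Lambda\in\cR_X$. Then $\Lambda'$ is unbiased, and its MSE is smaller by
$\E(\Lambda\ve)^2$. So $X$ is reducible.

Conversely, let $X$ be reducible. Let $E'\subset E$ and $E_0'\subset E_0$ be the
subspaces annihilating $f$, and let $\cR'$ be the orthogonal complement of $E_0'$
in $E'$. Since the components of $f$ are linearly independent on $X$, we have
$\dim\cR'=\dim\cR_X$, and there is a vector $G$ of elements of $E_0$ such that
$Gf^\top$ is the identity matrix. Fix $\Lambda\in\cR'$. For $t\notin\T$, the BLUP
from the reduced design is optimal for the full design, so its error is
uncorrelated with $\Lambda\ve$. As a functional, this BLUP differs from
$f^\top(t)G$ by an element of $E_0'$. Therefore
$$L_\Lambda(t)=f^\top(t)b\quad(t\notin\T),\qquad b=\E[G\ve\,\Lambda\ve].$$
A polynomial which tends to zero at infinity is zero, so $b=0$. Thus $\Lambda$
satisfies (i) and (ii). It is also orthogonal to $E_0$, which is spanned by $E_0'$
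and $G$. Comparing dimensions gives $\cR'=\cR_X$.
\end{proof}

\begin{lemma}\label{l:local}
Suppose that an equidistant grid with steps $h_1,\dots,h_d$ is reducible, and put
$C=\prod_j\{-h_j,0,h_j\}$. Then there are linearly independent functionals
$\Lambda_\alpha$, $\alpha\in\A\setminus\{0\}$, with nodes in $C$, coefficients
$c^\alpha_{x,\beta}$ and linear span $\cR$, such that
\begin{itemize}
\item[(i)] $L_\Lambda=0$ outside the convex hull of $C$ for all $\Lambda\in\cR$;
\item[(ii)] $c^\alpha_{x,\beta}=c^\beta_{-x,\alpha}$ for all $x\in C$ and
$\alpha,\beta\in\A\setminus\{0\}$;
\item[(iii)] some $\Lambda^*\in\cR$ has $p_0(\xi)=i\xi_l+c$, where $e_l\in\A$ and
$c\in\R$.
\end{itemize}
\end{lemma}

\begin{proof}
By stationarity, condition (i) of Lemma~\ref{l:crit} holds for all translates of
the grid. Consider the translates which have $0$ as an interior point. They lie in
the lattice $\Gamma=\prod_jh_j\mathbb{Z}$. For each of them and $\alpha\ne0$,
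condition (i) shows that $\Lambda_{0,\alpha}$ satisfies \eqref{dual} for all
$x'\in\Gamma$. The difference of the functionals $\Lambda_{0,\alpha}$ for two
translates is therefore orthogonal to itself, and so it is zero. Call the common
functional $\Lambda_\alpha$. The translates intersect in $C$, and their convex
hulls intersect in the convex hull of $C$. Hence the nodes lie in $C$ and (i)
holds. Linear independence follows from \eqref{dual}.

Evaluate the covariance of $\Lambda_\alpha\ve$ and $\Lambda_\beta[\ve(\cdot+x)]$
by \eqref{dual}, applied once to each factor. This gives $c^\alpha_{x,\beta}$ and
$c^\beta_{-x,\alpha}$, which proves (ii). For $x=0$ we see that
$(c^\alpha_{0,\beta})_{\alpha,\beta\ne0}$ is the Gram matrix of the
$\Lambda_\alpha$. It is invertible and $\A$ contains some $e_l$, so (iii) follows.
\end{proof}

The next two lemmas are classical facts about exponential polynomials.
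Divisibility is understood in the ring of entire functions. For integers
$n_-,n_0,n_+\ge0$ with sum $n$, let $W_h(n_-,n_0,n_+)$ be the complex
$n$-dimensional space of functions
$$p_-(z)e^{-ihz}+p_0(z)+p_+(z)e^{ihz},\qquad z\in\mathbb{C},$$
where $p_-,p_0,p_+$ are polynomials of degrees less than $n_-,n_0,n_+$.

\begin{lemma}\label{l:small}
The space $W_h(n_-,n_0,n_+)$ has a basis $w_{h,0},\dots,w_{h,n-1}$ such that
$|w_{h,a}(z)|\le|z|^a/a!$ on $\R$ and $w_{h,a}(z)\to(iz)^a/a!$ locally uniformly
on $\mathbb{C}$ as $h\to0$. If $S$ is a fixed polynomial of degree at least $n$,
then for all small $h$ no nonzero element of this space is divisible by $S$.
\end{lemma}

\begin{proof}
List $-h,0,h$ with multiplicities $n_-,n_0,n_+$, and let $w_{h,a}(z)$ be the
divided difference of $x\mapsto e^{ixz}$ at the first $a+1$ entries. By the
Hermite--Genocchi formula, it equals $(iz)^a/a!$ times an average of $e^{ixz}$ over
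points $x\in[-h,h]$. This proves the first claim. If the second failed along a
sequence $h\to0$, we could normalize the coefficient vectors in this basis and
pass to a convergent subsequence. The limit would be a nonzero polynomial of
degree less than $n$ divisible by $S$.
\end{proof}

Call a polynomial {\it flat} if it is a nonzero multiple of $v\cdot\xi-\lambda$
with $v\in\R^d\setminus\{0\}$ and $\lambda\in\mathbb{C}$. Part (i) below goes back
to \citet{BD}; we include a proof.

\begin{lemma}\label{l:flat}
Let $\hat\Lambda=\sum_xp_xe^{i\xi\cdot x}$ be a symbol.
\begin{itemize}
\item[(i)] If $\hat\Lambda$ vanishes on the complex zero set $Z$ of an irreducible
polynomial $S$, then $S$ is flat or divides every $p_x$.
\item[(ii)] If $v\in\R^d\setminus\{0\}$ and $(v\cdot\xi-\lambda)^r$ divides
$\hat\Lambda$, then it divides $\sum_{x\in\ell}p_xe^{i\xi\cdot x}$ for every line
$\ell$ parallel to $v$.
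\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that neither alternative holds. Then $d\ge2$, no function
$(x-x')\cdot\xi$ with $x\ne x'$ is constant on $Z$, and the exponentials
$e^{i\xi\cdot x}$ are linearly dependent over the field of rational functions on
$Z$. Take a relation with the fewest terms and divide it by one of them:
$$1+\sum_kR_ke^{i\xi\cdot u_k}=0\quad\text{on }Z.$$
Here the $R_k$ are nonzero rational functions and no $\xi\cdot u_k$ is constant on
$Z$. The vector fields $(\partial_aS)\partial_b-(\partial_bS)\partial_a$ span the
tangent space at every regular point of $Z$. Each of them turns our relation into
a shorter one, which must be trivial. Hence $R_1e^{i\xi\cdot u_1}$ is constant,
and $e^{i\xi\cdot u_1}$ is rational on $Z$. Restrict it to an irreducible
algebraic curve in $Z$ on which this rational function is defined and
$\xi\cdot u_1$ is not constant. On the compact Riemann surface of the curve,
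$\xi\cdot u_1$ has a pole. There $e^{i\xi\cdot u_1}$ has an essential singularity,
which is a contradiction.

(ii) Write $\xi=zv/|v|^2+\eta$ with $v\cdot\eta=0$. The linear form
$\eta\mapsto\eta\cdot x$ is the same for all $x\in\ell$, and different lines give
different forms. The derivatives of $\hat\Lambda$ in $z$ of order less than $r$
vanish at $z=\lambda$. Each of them is a sum, over the lines, of a polynomial in
$\eta$ times $e^{i\eta\cdot x}$. Distinct exponentials are linearly independent
over the polynomials, so every term vanishes.
\end{proof}

The polynomial $i\xi_l+c$ is flat. Hence, for the functional $\Lambda^*$ of
Lemma~\ref{l:local},
\begin{equation}\label{star}
 \text{if $S$ is irreducible and $\hat\Lambda^*=0$ on $\{S=0\}$, then $S$ is flat.}
\end{equation}

\subsection{Proof of Theorem \ref{th:known}}\label{sec42}

Clearly (b) implies (a). Assume (c). For a process with a CAR($m$) kernel, the
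vector $(\ve,\ve',\dots,\ve^{(m-1)})$ is Markov in the wide sense \citep{Doob}.
So for $d=1$ the predictor $k_{t_0}^\top\Sigma^{-1}Y$ uses only the nearest grid
point on each side of $t_0$. For general $d$, both $\Sigma$ and $k_{t_0}$ are
Kronecker products, and the weights are products of univariate weights. If
$t_0\notin\T$, one of its coordinates lies outside the convex hull of the
corresponding $X_j$, and all weights are carried by a face of $\T$. This proves (b).

It remains to prove that (a) implies (c). Fix a sequence of reducible equidistant
grids with mesh tending to zero. Below, $C$, $\cR$ and $\Lambda^*$ are the objects
which Lemma~\ref{l:local} attaches to a grid of this sequence.

\medskip
{\it Step 1: the spectral density is rational.}
The symbol $\hat\Lambda^*$ lies in the tensor product of the spaces
$W_{h_j}(q_j+1,q_j+1,q_j+1)$. Expand it in the product of the bases of
Lemma~\ref{l:small} and divide it by the norm of its coefficient vector. Along a
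subsequence, the normalized symbols converge pointwise to a nonzero polynomial
$S$, and on $\R^d$ they are bounded by a fixed polynomial. By dominated
convergence, their products with $\varphi$ converge to $S\varphi$ as tempered
distributions. By Lemma~\ref{l:local}(i), the Fourier transform of $S\varphi$ is
supported at the origin, so $S\varphi$ is a polynomial. Thus $\varphi=Q/P$ almost
everywhere, with coprime real polynomials $P$ and $Q$. For every grid of the
sequence, \eqref{M} now gives
\begin{equation}\label{div}
 Q\hat\Lambda=PM_\Lambda\quad\text{on }\mathbb{C}^d,\qquad\Lambda\in\cR .
\end{equation}

{\it Step 2: the denominator splits.}
On the zero set of an irreducible factor of $P$, the polynomial $Q$ is nonzero on
a dense subset. So $\hat\Lambda^*$ vanishes on this zero set, and by \eqref{star}
the factor is a multiple of some $v\cdot\xi-\lambda$ with real $v$. The number
$\lambda$ is not real, since otherwise $\varphi$ would not be integrable near a
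real point with $v\cdot\xi=\lambda$ and $Q(\xi)\ne0$. Hence $P$ has no real zeros.
As $P$ is real, $v\cdot\xi-\bar\lambda$ is also a factor. By \eqref{div} and
coprimality, every power $(v\cdot\xi-\lambda)^r$ which divides $P$ divides
$\hat\Lambda$ for all $\Lambda\in\cR$. Thus Lemma~\ref{l:flat}(ii) applies to it.

\medskip
{\it Step 3: every factor involves only one coordinate.}
We use the following observation, which follows by comparing moduli. If $a\ne a'$
are real and $z_0$ is not real, then
\begin{equation}\label{bin}
 be^{iaz}+b'e^{ia'z}=0\ \text{ for } z=z_0\text{ and }z=\bar z_0
 \quad\Longrightarrow\quad b=b'=0 .
\end{equation}

Suppose that $P$ has a factor $v\cdot\xi-\lambda$ with $v_jv_k\ne0$ for some
$j\ne k$. Put $u=v_ke_j-v_je_k$, so that $u\cdot x$ is constant on every line
parallel to $v$. Distinct points of such a line differ both in $x_j$ and in $x_k$.
If it contains three points of $C$, the middle one has $x_j=x_k=0$, and therefore
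$u\cdot x=0$ on the line. Call a line parallel to $v$ {\it short} if
$u\cdot x\ne0$ on it. A short line contains at most two points of $C$.

Let $s=\max\{\alpha_j+\alpha_k:\alpha\in\A\}$, and let $B$ be the set of
$\beta\in\A$ which vanish outside the positions $j,k$ and satisfy
$\beta_j+\beta_k=s$. This set is not empty, because $\A$ is downward closed. For
$\Lambda\in\cR$ with coefficients $c_{x,\beta}$, put
$$\tau_x(\Lambda)=\sum_{\beta\in B}u^\beta c_{x,\beta},
 \qquad u^\beta=u_j^{\beta_j}u_k^{\beta_k}\ne0 .$$
Let $\ell$ be a short line. By Lemma~\ref{l:flat}(ii), the sum
$\sum_{x\in\ell}p_x(\xi)e^{i\xi\cdot x}$ vanishes at $\xi=(\lambda/v_j)e_j+zu$ for
all $z$. Cancel the common factor $e^{izu\cdot x}$ and take the coefficient of
$z^s$. This gives $\sum_{x\in\ell}\tau_x(\Lambda)e^{i\lambda x_j/v_j}=0$, and the
same holds for $\bar\lambda$. By \eqref{bin},
\begin{equation}\label{tau}
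 \tau_x(\Lambda)=0\quad\text{whenever }\Lambda\in\cR,\ x\in C,\ u\cdot x\ne0 .
\end{equation}

We claim that there is a nonzero $\Lambda\in\cR$ whose polynomials $p_x$ with
$u\cdot x\ne0$ do not depend on $\xi_j$. If $s=0$, any nonzero element will do. If
$s\ge1$, take $\Lambda=\sum_{\beta\in B}u^\beta\Lambda_\beta$. For $\alpha\ne0$
and $u\cdot x\ne0$, Lemma~\ref{l:local}(ii) and \eqref{tau} show that its
coefficient at $(x,\alpha)$ is
$$\sum_{\beta\in B}u^\beta c^\beta_{x,\alpha}
 =\sum_{\beta\in B}u^\beta c^\alpha_{-x,\beta}=\tau_{-x}(\Lambda_\alpha)=0 .$$
So these $p_x$ are constants, and the claim holds.

For this $\Lambda$, consider again the sum over a short line, and give arbitrary
real values to all coordinates except $\xi_j$. As a function of $\xi_j$, the sum
has the form \eqref{bin}. It vanishes at the two conjugate non-real points where
$v\cdot\xi\in\{\lambda,\bar\lambda\}$. Hence $p_x=0$ on all short lines; that is,
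every node of $\Lambda$ satisfies $u\cdot x=0$. For real $\xi$, the function
$z\mapsto\hat\Lambda(\xi+zu)$ is then a polynomial. By \eqref{div}, the entire
function $z\mapsto M_\Lambda(\xi+zu)$ is rational, and so it is a polynomial. It
tends to zero along the real axis and therefore vanishes. Thus
$\hat\Lambda\varphi=0$ almost everywhere, which contradicts $\Lambda\ne0$.

Consequently $P(\xi)=P_1(\xi_1)\cdots P_d(\xi_d)$, where we may take each $P_j$
positive on $\R$, of degree $2m_j$ say.

\medskip
{\it Step 4: the degrees.}
The function $\xi_j^{2q_j}\varphi$ is integrable, so by Fubini's theorem
\begin{equation}\label{deg}
 \deg_{\xi_j}Q+2q_j+2\le2m_j .
\end{equation}
Take the part of $\hat\Lambda^*$ which comes from the nodes on the $j$-th
coordinate axis, and set all variables except $\xi_j$ equal to $1$. The result
lies in $W_{h_j}(q_j+1,2,q_j+1)$. It is nonzero because $p_0=i\xi_l+c$ with real
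$c$, and it is divisible by $P_j$ by Lemma~\ref{l:flat}(ii). For small mesh,
Lemma~\ref{l:small} gives $2m_j<2q_j+4$. Together with \eqref{deg}, this shows
that $m_j=q_j+1$ for all $j$ and that $Q$ is constant. Since $\varphi$ is even, so
is each $P_j$. Hence $K$ has the form stated in (c).

\medskip
{\it Step 5: the observed derivatives.}
Let the mesh be small, and let $I_j$ be the space of elements of
$W_{h_j}(m_j,m_j,m_j)$ which are divisible by $P_j$. Its dimension is at least
$3m_j-2m_j=m_j$. By Lemma~\ref{l:small} for $W_{h_j}(m_j,0,m_j)$, the map which
sends an element of $I_j$ to its middle polynomial $p_0$ is injective. So it is a
bijection onto the polynomials of degree at most $q_j$.

The symbol $\hat\Lambda^*$ is divisible by every $P_j(\xi_j)$ and hence lies in
$I_1\otimes\dots\otimes I_d$. It is therefore determined by its polynomial
$i\xi_l+c$ at the origin. It follows that
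$\hat\Lambda^*(\xi)=\rho_1(\xi_1)\cdots\rho_d(\xi_d)$, where $\rho_j\in I_j$ has
middle polynomial $iz+c$ if $j=l$ and $1$ otherwise. By Lemma~\ref{l:small},
$\rho_j\notin W_{h_j}(q_j,2,q_j)$, so one of its outer polynomials $p_\pm$ has
degree exactly $q_j$. Thus $\Lambda^*$ has a nonzero coefficient of $\partial^q$
at some corner of $C$. This means that $q\in\A$, and so
$\A=\{\alpha:\alpha\le q\}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:iso}}

If $K(t)=0$ for $|t|\ge\min_jh_j$, the observations at interior points are
uncorrelated with those at boundary points and with $\ve(t_0)$, $t_0\notin\T$.
So the grid is reducible when the mean is known.

Conversely, let the grid be reducible for some $f$. Take $\Lambda^*$ from
Lemma~\ref{l:local} and write $M=M_{\Lambda^*}$. By \eqref{M} and isotropy,
$M(\xi)\hat\Lambda^*(O\xi)=M(O\xi)\hat\Lambda^*(\xi)$ for all $\xi$ and all
orthogonal matrices $O$. Choose a real unit vector $e$ with
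$\hat\Lambda^*(ze)\not\equiv0$. Then $M(ze)/\hat\Lambda^*(ze)$ is an even
meromorphic function of $z$, say $\Psi(z^2)$, and by analytic continuation
$$M(\xi)=\Psi(\xi\cdot\xi)\,\hat\Lambda^*(\xi)\quad\text{on }\mathbb{C}^d .$$
If $\Psi$ had a pole at $\lambda$, then $\hat\Lambda^*$ would vanish on
$\{\xi\cdot\xi=\lambda\}$, and by \eqref{star} the polynomial $\xi\cdot\xi-\lambda$
would have a flat factor. Its leading part $\xi\cdot\xi$ would then vanish on a
real hyperplane, which is impossible for $d\ge2$. So $\Psi$ is entire.

By Lindel\"of's theorem, an entire quotient of two entire functions of exponential
type has exponential type. This applies to $\Psi(z^2)$, and hence the integrable
function $\varphi(\xi)=\Psi(\xi\cdot\xi)$ has exponential type. By the
Paley--Wiener theorem, $K$ has compact support. The convex hull of this support is
a ball centred at $0$. Now $L_{\Lambda^*}$ is the convolution of $K$ with a
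distribution whose support is the set of nodes of $\Lambda^*$, and $0$ is a node.
For compactly supported distributions, the convex hull of the support of a
convolution is the sum of the convex hulls of the two supports
\citep[Theorem 4.3.3]{Hor}. By Lemma~\ref{l:local}(i), the ball lies in
$\prod_j[-h_j,h_j]$, so its radius is at most $\min_jh_j$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:loc} and Proposition \ref{pr:lin}}

By Lemma~\ref{l:crit} and Theorem~\ref{th:known}, reducible equidistant grids of
arbitrarily small mesh can exist only if condition (c) of Theorem~\ref{th:known}
holds. We may therefore assume this condition. Then condition (i) of
Lemma~\ref{l:crit} holds for every grid, and a grid is reducible if and only if
\begin{equation}\label{ann}
 \Lambda_{x,\alpha}f=0\quad\text{for all interior $x$ and all }\alpha\ne0 .
\end{equation}
Since $\Sigma^{-1}$ is a Kronecker product, $\Lambda_{x,\alpha}$ is the tensor
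product of the univariate functionals $\Lambda_{x_j,\alpha_j}$. For $f=1$, the
weight of $\partial^\alpha y(x)$ in the BLUE is $D\,\Lambda_{x,\alpha}1$, where
$D=\mathrm{Var}(\hat\theta)$.

Consider one factor, with spectral density $\varphi=1/P$ and $\deg P=2m$. Let
$x=0$ be an interior point with neighbours $-g_-$ and $g_+$. For $0\le a<m$, write
$L_a$ for the function $L_\Lambda$ with $\Lambda=\Lambda_{0,a}$. By the Markov
property, $\Lambda_{0,a}$ involves only these three points, and $L_a$ vanishes
outside $[-g_-,g_+]$. On each of the two cells, $L_a$ solves $P(i\,d/dt)L_a=0$,
because $K$ does so away from the origin. By \eqref{dual}, its derivatives of
order less than $m$ vanish at the three points, except that $L_a^{(a)}(0)=1$.
From \eqref{M} and $\varphi'(0)=0$ we get
\begin{equation}\label{mom}
 \int L_a(t)\,dt=2\pi\varphi(0)\,\Lambda_{0,a}1,\qquad
 \int tL_a(t)\,dt=2\pi\varphi(0)\,\Lambda_{0,a}t .
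\end{equation}

Let $g_-=g_+=h$. By reflection, $L_a(-t)=(-1)^aL_a(t)$, and hence
\begin{equation}\label{odd}
 \Lambda_{0,a}1=0\quad\text{for odd }a .
\end{equation}
As $h\to0$, the differential equation for $h^{-a}L_a(ht)$ on $[0,1]$ tends to
$H^{(2m)}=0$, for which the two-point Hermite problem has a unique solution.
Therefore $h^{-a}L_a(ht)$ converges uniformly on $[0,1]$ to that solution,
$$H_a(t)=\frac{t^a}{a!}(1-t)^m\sum_{b=0}^{m-1-a}\binom{m-1+b}{b}t^b ,$$
which is positive on $(0,1)$. By \eqref{mom}, for all small $h$,
\begin{equation}\label{even}
 \Lambda_{0,a}1>0\quad\text{for even }a,\qquad
 \Lambda_{0,1}t>0\quad\text{if }m\ge2 .
\end{equation}
By translation, and since $\Lambda_{0,1}1=0$, the relations \eqref{odd} and
\eqref{even} hold at every interior point.

Let $f=1$. If $q\in\{0,1\}^d$, every $\alpha\ne0$ has a component equal to $1$,
and \eqref{odd} gives \eqref{ann} for every equidistant grid. If some $q_j\ge2$,
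then by \eqref{even} condition \eqref{ann} fails for $\alpha=2e_j$ on all
equidistant grids of small mesh. This proves Theorem~\ref{th:loc}. Similarly,
\eqref{even} gives $\Lambda_{x,e_l}t_l>0$ for small mesh, which proves
Proposition~\ref{pr:lin}. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr:mat}}\label{sec45}

For $K(u)=(1+\lambda|u|)e^{-\lambda|u|}$ we have $2\pi\varphi(0)=4/\lambda$, and
the equation on a cell is $(d^2/dt^2-\lambda^2)^2L=0$. On the cell $[0,g]$ put
$b=\lambda g/2$, $r=\lambda t-b$ and
$$w(t)=1-\frac{(\sinh b+b\cosh b)\cosh r-r\sinh b\,\sinh r}{\sinh b\cosh b+b}.$$
Then $(d^2/dt^2-\lambda^2)^2w=\lambda^4$, and $w=w'=0$ at both ends. If $L$ solves
the equation and $L(g)=L'(g)=0$, integration by parts gives
\begin{align*}
 \int_0^gL(t)\,dt&=\lambda^{-4}\big[L'(0)w''(0)-L(0)w'''(0)\big]\\
 &=\frac{\psi(\lambda g)}{\lambda^2}\,L'(0)
 +\frac{2(\cosh\lambda g-1)}{\lambda(\sinh\lambda g+\lambda g)}\,L(0).
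\end{align*}
For a cell to the left of $0$, the first term changes sign. By \eqref{mom},
$$\Lambda_{x,0}1>0,\qquad
 \Lambda_{x,1}1=\frac{\psi(\lambda g_+)-\psi(\lambda g_-)}{4\lambda}$$
at every interior point, which proves \eqref{weight}. The function $\psi$ is
strictly increasing on $(0,\infty)$, because $z^{-1}\sinh z$ is. In dimension $d$,
condition \eqref{ann} for $\alpha=e_j$ therefore forces all adjacent gaps in $X_j$
to be equal. The converse is part of Theorem~\ref{th:loc}.

Finally, in Example~\ref{ex} we have $D^{-1}=\sum_x\Lambda_{x,0}1$, and the first
identity in \eqref{mom} also holds at the end points. Each cell contributes
$(\cosh\lambda h-1)/(\sinh\lambda h+\lambda h)$ to the sum. On the half-line beyond
an end point $x$, the function $L_\Lambda$ with $\Lambda=\Lambda_{x,0}$ equals
$K(t-x)$ and contributes $1/2$. This gives \eqref{D}. \hfill$\Box$

\end{document}
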